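# Gaussian Rates without Gaussian Tails: Estimation in Effective Distance over Every Convex Set under Symmetric Product Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of estimating a point $\theta$ of a known convex set $K\subseteq\mathbf R^n$ from one observation $\theta+\eta$. Linear, kernel and shape-constrained regression are all of this form. We adopt the noise model which [CR08] used for heavy-tailed mixtures: the coordinates of $\eta$ are independent and symmetric, and each lies in $[-R,R]$ with at least constant probability. Their distributions are unknown and need have no moments. Error is measured in the effective distance of [CR08], which caps the error in each coordinate at $R$.

Our main result is that, for every convex $K$, the minimax squared effective distance under such noise is at most a constant times the minimax squared Euclidean error under Gaussian noise of variance $R^2$. The constant does not depend on $K$ or $n$, and $K$ need not be bounded or spread out. The proof rests on a bound for the local entropy of a convex set after its coordinates are clipped.

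The estimator behind this result is not efficient. We also give a spectral algorithm which runs in polynomial time when $K$ is bounded and convex optimization over $K$ is tractable. With constant probability, it attains the standard localized-width bound for Gaussian least squares up to a factor $O(\log n)$.

## 1 Introduction

Dasgupta, Hopcroft, Kleinberg and Sandler [DHKS05] and Chaudhuri and Rao [CR08] found that the guarantees then known for clustering Gaussians do not need Gaussian tails. In [CR08] it is enough that the coordinates are independent, symmetric about their medians, and within $R$ of their medians with probability $3/4$. One change is needed: Euclidean distance is replaced by the *effective distance*
$$d_R(x,y)=\Big(\sum_{i=1}^n\min\big(R^2,(x_i-y_i)^2\big)\Big)^{1/2}.$$

In this paper, we ask whether this is an instance of a general principle. Suppose that an estimation problem can be solved to some accuracy under Gaussian noise. Can it then be solved to the same accuracy, in effective distance, under every noise of this kind?

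We consider problems in which one observes $y=\theta+\eta$ and knows that $\theta$ lies in a set $K$. In regression, $K$ consists of the values which the candidate functions take at the design points. For arbitrary $K$ the answer is no, because one coordinate may carry all the information, and heavy-tailed noise destroys that coordinate with constant probability. Convex sets can also have a few very informative coordinates; in regression these are the points of high leverage. Earlier general results either exclude such coordinates by boundedness or spreading conditions, or use a complexity measure which can be much larger than the Gaussian risk.

We show that the answer is yes for every convex set, with the loss of only a constant factor. If the Gaussian minimax risk over $K$ is $sR^2$, then one can estimate $\theta$ so that, in expectation, only $O(s)$ coordinates are wrong by more than $R$, and the squared errors of the others sum to $O(sR^2)$. Any upper bound on the Gaussian minimax risk of a convex model therefore transfers, whatever estimator was used to prove it.

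Our estimator for this result uses exhaustive search. We complement it with a polynomial-time algorithm for bounded sets over which we can optimize. Its guarantee is weaker in two ways: it loses a logarithmic factor, and it is compared with the usual bound for least squares rather than with the minimax risk.

### Our Techniques

Let $\Phi$ clip each coordinate to $[-R,R]$, so that $d_R(x,y)=\|\Phi(x-y)\|$. We test a candidate by correlating its clipped residuals with the vectors of $\Phi(K-K)$. This works if $\Phi(K-K)$ has small entropy near the origin. The Gaussian risk controls the entropy of $K-K$ near the origin, but that is not enough by itself. Clipping brings in every nearly sparse vector of $K-K$, however long, and a direct count of their supports loses a logarithm.

We avoid this loss in three steps. First, we show that when the Gaussian risk is $sR^2$, every symmetric convex subset of $K-K$ can be covered like a body of dimension $O(s)$, up to a small ball. Second, we bound the entropy of $\Phi(Z)$ when $Z$ is a *convex* set of nearly sparse vectors. Third, we reduce to this case by taking $Z$ to be the vectors which are small on a random set of coordinates. Proving that this $Z$ is nearly sparse requires the entropy bound itself, but only at a coarser scale, so we can use induction on the scale.

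For the efficient algorithm, we project Gaussian vectors onto $K-K$ and take a singular value decomposition of the linear part of the residual. This finds a low-dimensional subspace outside of which $K$ has small Gaussian width. We then lower the weights of the coordinates with high leverage in that subspace, and minimize a weighted Huber loss over $K$.

## 2 Related Work

### Heavy-Tailed Product Noise

The noise model and the loss come from the work on mixtures in [DHKS05, CR08]. Later work on mixtures has reduced the separation needed for Gaussians [LL22], and has treated known heavy-tailed components whose characteristic functions decay slowly [KKLZ26].

The same noise has been studied under the name of oblivious outliers. Optimal rates are known for linear and sparse regression with well-spread designs [dNS21, dLN+21]. The bounds for matrices, tensors and general convex relaxations in [dLN+21, dNNS23] grow with the largest entry allowed in the signal. For recent results on linear models with infinite-variance or heteroskedastic noise, see [TLSJ26, CS26].

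The two results closest to ours are the following. Madrid Padilla and Chatterjee [MC22] analyze quantile regression over a general convex set. Their bound is the Rademacher width of $K$ localized in the loss $\sum_i\min(x_i^2,|x_i|)$, and it can be vacuous even when $K$ is a line. The last step in the analysis of our efficient algorithm follows their argument. Baraud, Birgé and Sart [BBS17] treat heavy-tailed regression with arbitrary design in a Hellinger loss, given a model for the noise density. For VC-subgraph classes of dimension $m$, their bound is of order $m\log(en/m)$. Neither result bounds the heavy-tailed risk by the Gaussian risk of the same set.

### Other Convex Models

Under Gaussian noise, the risk of least squares over a convex set is governed by localized Gaussian widths [Cha14, Wai19], and the minimax risk is governed by local entropy [Ney23]. For random design, Mendelson [Men15] allows heavy tails under a small-ball condition on the class. Mourtada, Vaškevičius and Zhivotovskiy [MVZ21] allow arbitrary covariates in linear regression when the response has a bounded conditional second moment.

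Several of our tools are borrowed. The random restriction in Section 4.3 adapts the method of Clarkson and Shor [CS89]. The greedy step in Lemma 7 follows the proof of Nikishin's factorization theorem (see [Woj91]), and the link between convexity and shattering in Lemma 8 appears in [Law83]. Our test statistic is a smoothed form of regression depth [RH99]. Finding projections of small width through K-convexity is a classical idea in convex geometry [Pis89]. Down-weighting leverage points goes back to Mallows (see [HRRS86]), and our reweighting loop is a finite version of the one in [CLM+15].

## 3 A Summary of our Results

We first fix the model and the two Gaussian benchmarks.

**Admissible Noise.** Let $R>0$ and $0<\beta\le1$ be known. A random vector $\eta$ is *admissible* if its coordinates are independent and each of them satisfies:

1. $\eta_i$ is symmetric about $0$.
2. $\Pr[|\eta_i|\le R]\ge\beta$.

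The distributions are unknown, may differ between coordinates, and may depend on $\theta$. The setting of [CR08] is $\beta=3/4$.

**Gaussian Risk.** Let $g$ be a standard Gaussian vector. We define
$$G(K)=\inf_{\hat\theta}\sup_{\theta\in K}\mathbf E\|\hat\theta(\theta+Rg)-\theta\|^2 .$$

**Critical Radius.** The Gaussian width of a set $A$ is $\omega(A)=\mathbf E\sup_{a\in A}\langle g,a\rangle$. Let $B$ be the Euclidean unit ball. The *critical radius* $t(K)$ is the least $t\ge R$ such that $R\,\omega((K-K)\cap tB)\le t^2$. The standard bound on the risk of least squares under Gaussian noise is $O(t(K)^2)$ [Wai19, Chapter 13].

**Notation.** A set is *$r$-separated* if its points are at pairwise Euclidean distance more than $r$. We write $P(A,r)$ for the largest size of an $r$-separated subset of $A$. A maximal $r$-separated subset is an $r$-net. We write $v_U$ for the restriction of $v$ to a set $U$ of coordinates. A set is *symmetric* if $A=-A$. The letters $C,c$ denote absolute constants, and $C_\beta,c_\beta$ denote constants which depend only on $\beta$; their values may change from line to line.

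### 3.1 Our Results

Our main theorem compares the two kinds of noise on an arbitrary convex set.

**Theorem 1** *For every nonempty convex $K\subseteq\mathbf R^n$ there is an estimator $\hat\theta$ such that, for every $\theta\in K$ and every admissible $\eta$,*
$$\mathbf E\,d_R(\hat\theta(\theta+\eta),\theta)^2\le C_\beta\,G(K).$$
*If an adversary who sees $\eta$ replaces $\theta+\eta$ by any $y$ with $d_R(y,\theta+\eta)\le\Delta$, the same estimator satisfies $\mathbf E\,d_R(\hat\theta(y),\theta)^2\le C_\beta(G(K)+\Delta^2)$.*

The second statement covers $k$ arbitrarily corrupted coordinates, with $\Delta^2=kR^2$. It also covers signals which are only close to $K$. The efficient algorithm has the following guarantee.

**Theorem 2** *Let $K$ be a compact convex set of diameter at most $\kappa R$, where $\kappa\ge2$, and let $0<\delta\le1/2$. For every $\theta\in K$ and every admissible $\eta$, Algorithm* HT-HUBER *on input $\theta+\eta$ returns $\hat\theta\in K$ such that, with probability at least $1-\delta$,*
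$$d_R(\hat\theta,\theta)^2\le C\beta^{-2}\,t(K)^2\log(2n)\log(1/\delta).$$
*The algorithm uses $O(n^2/\delta)$ Euclidean projections onto $K-K$, one singular value decomposition, one convex minimization over $K$, and $\mathrm{poly}(n,1/\delta,\log(\kappa/\beta))$ further arithmetic operations.*

For linear regression with $m$ parameters and any design, $t(K)^2\le mR^2$. A bound on the size of the signal is needed only to make $K$ compact, and it does not enter the error.

The proof of Theorem 1 has two further consequences. Neither comes with an efficient algorithm. The first concerns unions of subspaces, which include sparse regression and the mixtures of [CR08].

**Corollary 3** *If $K$ is a union of $N$ subspaces of dimension at most $m$, where $m\ge1$, then some estimator has $\mathbf E\,d_R(\hat\theta,\theta)^2\le C_\beta R^2(m+\log N)$ for all $\theta\in K$ and all admissible noise.*

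*In particular, take $s\ge Tn$ samples from a mixture of $T\ge2$ distributions on $\mathbf R^n$, each of which is a median vector plus admissible noise. Suppose the medians are at pairwise effective distance at least $C_\beta R\sqrt{(\log T)/\varepsilon}$. Then the samples can be split into $T$ groups so that, apart from at most $\varepsilon s$ samples in expectation, each group comes from a single component.*

**Corollary 4** *Let $\mathcal F$ be a convex class of functions, subject to the usual measurability conditions. Let $Y=f(X)+\eta$, where $f\in\mathcal F$, $X$ has any distribution, and $\eta$ satisfies (1) and (2) conditionally on $X$. From $n$ independent examples one can form a predictor $\hat f$ such that, at a fresh point $X$,*
$$\mathbf E\min\big(R^2,(\hat f(X)-f(X))^2\big)\le \frac{C_\beta}{n+1}\,\mathbf E\,G\big(\mathcal F|_{X_1,\dots,X_{n+1}}\big).$$

For a linear class of dimension $m$, the right-hand side is at most $C_\beta R^2m/n$.

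### 3.2 Discussions

**The Loss.** Some truncation is unavoidable when $\beta<1$. Already for $K=\mathbf R$, every estimator has infinite worst-case mean squared error.

**Tightness.** Theorem 1 has a converse for every $K$, up to a logarithm. Let $\beta\le2/3$, so that $Rg$ is admissible, and suppose an estimator has $\mathbf E\,d_R^2\le H$ on $K$. Put $L=3R\sqrt{\log 2n}$, and move each coordinate of the estimate to the nearest point within $L$ of $y_i$. If $|\eta_i|\le L$, the error does not grow and is at most $2L$. Otherwise it is at most $2|\eta_i|$. Hence $G(K)\le C(H\log 2n+R^2)$.

**Convexity.** Let $\beta<1$ and $K=\{(L\sum_i2^ix_i,\;Rx):x\in\{0,1\}^{n-1}\}$. The first coordinate encodes $x$, so $G(K)\to0$ as $L\to\infty$. Admissible noise can swamp that coordinate with probability $1-\beta$, and can be Gaussian on the others. The risk in effective distance is then $\Omega(nR^2)$.

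**Weights.** The unweighted Huber estimator does not satisfy Theorem 2. Let $K$ be a long segment in the direction $(L,1,\dots,1)$, with $L>n$. The fit then follows the first observation, and one outlier there spoils all $n$ coordinates.

We do not know whether the factor $\log n$ in Theorem 2 can be removed, or whether $t(K)^2$ can be replaced there by $G(K)$.

## 4 Clipping Convex Sets into the Cube

From now on we scale so that $R=1$. Let $\Phi(v)_i=\max(-1,\min(1,v_i))$. In this section we bound the entropy of $\Phi(K-K)$ near the origin. The set $K$ enters only through the following property.

**Thin Sets.** Let $t\ge1$. A symmetric convex set $D$ is *$t$-thin* if, for every bounded symmetric convex $F\subseteq D$ and every $0<\delta\le1/2$, the set $F$ can be covered by at most $\delta^{-t^2}$ translates of $\delta F+tB$.

A subspace of dimension at most $m$, where $m\ge1$, is $\sqrt{3m}$-thin. Indeed, the usual volume bound covers $F$ by $(1+2/\delta)^m\le\delta^{-3m}$ translates of $\delta F$.

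**Theorem 5** *There is an absolute constant $C_0$ such that, if $D$ is $t$-thin and $r\ge C_0t$, then*
$$\log P\big(\Phi(D)\cap\lambda rB,\;r\big)\le r^2\lambda^{7/4}\qquad\text{for all }\lambda\ge1.\tag{1}$$

What matters is that the exponent of $\lambda$ is less than $2$ and that $n$ does not appear. Section 4.1 shows that $K-K$ is thin. Section 4.2 treats convex sets of nearly sparse vectors, and Section 4.3 deduces Theorem 5.

### 4.1 Sets with Small Gaussian Risk

**Lemma 6** *If $K$ is convex and $G(K)\ge1/8$, then $D=K-K$ is $t$-thin for $t=96\sqrt{G(K)}$.*

**Proof:** Let $\varepsilon=4\sqrt{G(K)}$, so that $\varepsilon^2\ge2$. Take $m$ points of $K$ which are $\varepsilon$-separated and lie in a ball of radius $L\varepsilon$. By Markov's inequality, an estimator with Gaussian risk at most $2G(K)$ identifies each of them with probability at least $1/2$. The mutual information between a random one of these points and the Gaussian observation is at most $L^2\varepsilon^2/2$. Fano's inequality gives
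$$\log m\le L^2\varepsilon^2+2\log2\le(L^2+1)\varepsilon^2.\tag{2}$$

We next pass from $K$ to $D$. Let $r=6\varepsilon$. We claim that
$$P(D\cap2rB,\,r)\le e^{2r^2}.\tag{3}$$
Let $v_j=x_j-y_j$, for $1\le j\le m$, be $r$-separated points of $D\cap 2rB$, with $x_j,y_j\in K$. Let $K_0$ be the convex hull of all the $x_j$ and $y_j$, and let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $K_0$. By (2), $|\mathcal N|\le e^{17\varepsilon^2}P(K_0,4\varepsilon)$.

Put $K_j=(K_0+y_j)/2$. Both $K_j$ and $K_j+v_j/2$ lie in $K_0$. The set $K_j$ contains $P(K_0,4\varepsilon)$ points which are $2\varepsilon$-separated, and these lie within $\varepsilon$ of distinct points of $\mathcal N$. So at least an $e^{-17\varepsilon^2}$ fraction of $\mathcal N$ is within $\varepsilon$ of $K_j$.

By averaging, some $z\in\mathcal N$ is within $\varepsilon$ of a point $z_j\in K_j$ for at least $me^{-17\varepsilon^2}$ indices $j$. For these indices, the points $z_j+v_j/2\in K$ are $\varepsilon$-separated and within $7\varepsilon$ of $z$. By (2) there are at most $e^{50\varepsilon^2}$ of them. Thus $m\le e^{67\varepsilon^2}$, which proves (3).

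Now fix a bounded symmetric convex $F\subseteq D$, and let $p(\lambda)=P(\lambda F,2r)$ for $0<\lambda\le1$. We use $p$ in place of a volume. The set $\lambda F$ has a $4r$-net of size at most $P(\lambda F,4r)=p(\lambda/2)$. If $x$ is a net point and $v\in\lambda F$ is within $4r$ of it, then $(v-x)/2\in D\cap2rB$. So (3) gives
$$p(\lambda)\le e^{2r^2}p(\lambda/2).$$

Let $x_1,\dots,x_m\in F$ satisfy $x_i-x_j\notin\delta F+4rB$ for $i\ne j$. The sets $x_j/2+(\delta/4)F$ lie in $F$, and points of different sets are more than $2r$ apart. Therefore
$$m\,p(\delta/4)\le p(1)\le e^{2r^2\lceil\log_2(4/\delta)\rceil}p(\delta/4),$$
so $m\le\delta^{-16r^2}$. For a maximal such family, the sets $x_j+\delta F+4rB$ cover $F$. Since $t=4r$, the lemma follows. □

### 4.2 Convex Sets of Nearly Sparse Vectors

**Lemma 7** *Let $D$ be $t$-thin and let $\rho\ge r\ge4t$. Let $Z\subseteq D$ be a symmetric convex set such that $\|\Phi(v)\|\le\rho$ for all $v\in Z$. Then*
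$$\log P(\Phi(Z),r)\le C(t\rho^2)^{2/3}.$$

To prove Lemma 7, we first count the ways in which vectors of $Z$ can exceed suitable thresholds on a fixed set of coordinates. We use Pajor's lemma [Paj85]: a family $\mathcal A$ of subsets of a finite set shatters at least $|\mathcal A|$ sets.

**Lemma 8** *Let $Z$ be a compact symmetric convex subset of a $t$-thin set, and let $S$ be a set of at most $m$ coordinates. Then there are thresholds $c\in[1,2]^S$ for which the family $\mathcal A=\{\{i\in S:v_i>c_i\}:v\in Z\}$ has at most $\exp(C(mt)^{2/3})$ members.*

**Proof:** Choose $c$ uniformly at random. If $\mathcal A$ shatters $U\subseteq S$, then $c_U$ lies in the projection $Z_U$. Otherwise some $z\in\mathbf R^U$ would have $\langle z,v_U-c_U\rangle<0$ for all $v\in Z$. This fails for a vector $v$ which, on $U$, exceeds the thresholds exactly where $z_i>0$.

Let $u=|U|\ge t^2$. Apply thinness to $F=\{v\in Z:\|v_U\|_\infty\le2\}$ with $\delta=t/(2\sqrt u)$. This covers $F_U$ by $\delta^{-t^2}\le e^u$ balls of radius $2t$ in $\mathbf R^U$. Each ball has volume at most $(2t\sqrt{2\pi e/u})^u$, so
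$$\Pr[c_U\in Z_U]\le(23t/\sqrt u)^u.$$
This bound is trivially true for $1\le u<t^2$. With $x=(63mt)^{2/3}$, Pajor's lemma gives
$$\mathbf E|\mathcal A|\le1+\sum_{u\ge1}\Big(\frac{em}{u}\cdot\frac{23t}{\sqrt u}\Big)^u\le\sum_{u\ge0}\Big(\frac{x^u}{u!}\Big)^{3/2}\le e^{3x/2}.$$
Some choice of $c$ does at least as well as the expectation. □

**Proof:** (Of Lemma 7) A separated subset of $\Phi(Z)$ is finite. By passing to the symmetric convex hull of finitely many points, we may assume that $Z$ is compact.

We first find a small set which holds most of the very large coordinates of every vector in $Z$. Let $k=\lceil r^2/64\rceil$ and $J=\lfloor2\rho^2/k\rfloor+1$, so that $2\le J\le129(\rho/r)^2$. Start with $S=\emptyset$. While some $v\in Z$ has $k$ coordinates outside $S$ of magnitude at least $J$, add $k$ such coordinates to $S$.

Suppose this happens $J$ times, with vectors $v_1,\dots,v_J$. With independent random signs, put $u=\frac1J\sum_l\pm v_l\in Z$. Consider a coordinate $i$ added for $v_l$. Whatever the other signs are, one of the two signs of $v_l$ gives $|u_i|\ge1$. Hence $\mathbf E\|\Phi(u)\|^2\ge Jk/2>\rho^2$, a contradiction. The process therefore stops with $|S|\le2\rho^2$. At that point every $v\in Z$ has fewer than $r^2/64$ coordinates outside $S$ of magnitude at least $J$.

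Take thresholds $c$ for $S$ from Lemma 8. The *type* of $v\in Z$ is the pair of sets
$$A_+=\{i\in S:v_i>c_i\},\qquad A_-=\{i\in S:v_i<-c_i\}.$$
Since $Z$ is symmetric, there are at most $\exp(C(t\rho^2)^{2/3})$ types. Fix one, and let $U=S\setminus(A_+\cup A_-)$. All vectors of this type lie in $F=\{v\in Z:\|v_U\|_\infty\le2\}$. Cover $F$ by $\delta^{-t^2}$ translates of $\delta F+tB$, where $\delta=r/(8J\rho)$.

Let $v,v'$ have this type and lie in the same translate. Then $v-v'=2\delta f+e$ with $f\in F$ and $\|e\|\le2t$. On $A_+\cup A_-$, the vectors $\Phi(v)$ and $\Phi(v')$ agree. On every other coordinate,
$$|\Phi(v)_i-\Phi(v')_i|\le2\min(1,\delta|f_i|)+|e_i|.$$
On all but at most $r^2/64$ of these coordinates, $|f_i|\le J$, and hence $|f_i|\le J|\Phi(f)_i|$. Therefore
$$\|\Phi(v)-\Phi(v')\|\le2(r/8+\delta J\rho)+2t\le r.$$

So each type contributes at most $\delta^{-t^2}$ points to an $r$-separated set. Finally, $t^2\log(1/\delta)\le Ct^2(\rho/r)^{4/3}\le C(t\rho^2)^{2/3}$. □

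### 4.3 Combining the Scales

The nearly sparse vectors of $D$ do not form a convex set. We now show that a large enough fraction of them lie in one convex set to which Lemma 7 applies.

**Proof:** (Of Theorem 5) Inequality (1) is trivial for $r\ge2\sqrt n$, which is the diameter of the cube. So it suffices to show that, for $r\ge C_0t$, inequality (1) at scale $2r$ implies (1) at scale $r$.

Fix $\lambda\ge1$, and put
$$\rho=\lambda r,\qquad q=\lambda^{-1/4}/8,\qquad\lambda'=2^{40}\lambda^{9/8},\qquad\rho'=\lambda'r.$$
Let $W$ contain each coordinate independently with probability $q$, and let
$$Z_W=\{v\in D:\|v_W\|\le\rho\}.$$
This set is symmetric and convex.

*The set $Z_W$ is usually nearly sparse.* By (1) at scale $2r$, the set $\Phi(D)\cap\rho'B$ has a $2r$-net of size at most $\exp(2r^2\lambda'^{7/4})$. Since $q\lambda'^{1/4}\ge128$, this size is at most $\exp(q\rho'^2/64)$.

Call $W$ *good* if $\|a_W\|^2\ge q\|a\|^2/2$ for every net point $a$ with $\|a\|\ge\rho'/2$. Since $|a_i|\le1$, the Chernoff bound shows that each such $a$ fails with probability at most $\exp(-q\rho'^2/32)$. Hence
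$$\Pr[W\text{ is not good}]\le e^{-q\rho'^2/64}\le\tfrac12e^{-2q\rho^2}.\tag{4}$$

If $W$ is good, then $\|\Phi(v)\|\le\rho'$ for all $v\in Z_W$. Otherwise we could shrink $v$ within $Z_W$ until $\|\Phi(v)\|=\rho'$. A net point within $2r$ of $\Phi(v)$ then has norm at least $\rho'/2$, and so
$$\rho\ge\|\Phi(v)_W\|\ge\sqrt{q/8}\,\rho'-2r=2^{37}\rho-2r,$$
which is false.

*The set $Z_W$ contains many of the given vectors.* Let $v_1,\dots,v_m\in D$ be such that the $\Phi(v_j)$ are $r$-separated and have norm at most $\rho$. Each $v_j$ has at most $\rho^2$ coordinates of magnitude more than $1$. The set $W$ misses all of them with probability at least $(1-q)^{\rho^2}\ge e^{-2q\rho^2}$, and in that case $v_j\in Z_W$. By (4) and averaging, there is a good $W$ for which $Z_W$ contains at least $\frac12me^{-2q\rho^2}$ of the $v_j$.

Applying Lemma 7 to this $Z_W$, with $\rho'$ in place of $\rho$, we get
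$$\log m\le\log2+2q\rho^2+C(t\rho'^2)^{2/3}\le\log2+\tfrac14r^2\lambda^{7/4}+C(t/r)^{2/3}r^2\lambda^{3/2}.$$
This is at most $r^2\lambda^{7/4}$ when $C_0$ is large enough. □

## 5 Applications: Estimation under Heavy Tails

Section 5.1 uses Theorem 5 to prove Theorem 1 and the two corollaries. Section 5.2 proves Theorem 2.

Both algorithms use the function $\psi(x)=\max(-2,\min(2,x))$, applied to each coordinate. Let $\xi=\psi(\eta)$ and $\Omega=\{i:|\eta_i|\le1\}$. The $\xi_i$ are independent, symmetric and bounded by $2$. The events $i\in\Omega$ are independent, and each has probability at least $\beta$. For any $v$, the vector $\mu=\psi(\eta+v)-\xi$ satisfies
$$\mu_iv_i\ge0\ \text{ and }\ |\mu_i|\le4|\Phi(v)_i|\ \text{ for all }i,\qquad|\mu_i|\ge|\Phi(v)_i|\ \text{ for }i\in\Omega.\tag{5}$$

### 5.1 Estimating Using a Net

Algorithm HT-NET, shown in Figure 1, looks for a point whose clipped residuals correlate with no vector in a net of $\Phi(K-K)$.

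> **HT-NET**$(y,K,r)$
>
> 1. Let $\mathcal N$ be a maximal $r$-separated subset of $\Phi(K-K)$ containing $0$. Let $\gamma=\beta/32$.
> 2. For $\theta'\in K$, let $\Gamma(\theta')=\max_{a\in\mathcal N}\big[\langle\psi(y-\theta'),a\rangle-2\gamma\|a\|^2\big]$.
> 3. Return the first point $\hat\theta$ of a fixed dense sequence in $K$ with $\Gamma(\hat\theta)\le\inf_K\Gamma+1$.

Figure 1: Algorithm Using a Net

**Lemma 9** *Let $K$ be any nonempty set such that $K-K$ is contained in a union of $N$ sets, each of which is $t$-thin. Let $r=C_0t$. If $\theta\in K$, $\eta$ is admissible and $d_1(y,\theta+\eta)\le\Delta$, then the output of* HT-NET *satisfies*
$$\mathbf E\,d_1(\hat\theta,\theta)^2\le C_\beta(t^2+\log N+\Delta^2).$$

**Proof:** We first control the noise on the net. Let
$$X=\max_{a\in\mathcal N}\max\Big(|\langle\xi,a\rangle|-\gamma\|a\|^2,\ \ \tfrac\beta2\|a\|^2-\|a_\Omega\|^2\Big)\ge0.$$
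Hoeffding's lemma gives $\mathbf Ee^{\pm\gamma\langle\xi,a\rangle/4}\le e^{\gamma^2\|a\|^2/8}$. Since $|a_i|\le1$, we also have $\mathbf Ee^{-\|a_\Omega\|^2}\le e^{-0.6\beta\|a\|^2}$. By Markov's inequality, a union bound and Theorem 5, for $x\ge0$,
$$\Pr[X>x]\le3e^{-c_\beta x}\sum_{a\in\mathcal N}e^{-c_\beta\|a\|^2}\le3Ne^{-c_\beta x}\sum_{l\ge1}e^{r^2(l^{7/4}-c_\beta(l-1)^2)}\le Ne^{C_\beta r^2-c_\beta x}.$$
Hence $\mathbf EX\le C_\beta(r^2+\log N)$.

The rest of the argument is deterministic. For every $\theta'$, the vectors $\psi(y-\theta')$ and $\psi(\theta+\eta-\theta')$ differ by at most $4\Delta$ in norm. Their inner products with $a$ thus differ by at most $\gamma\|a\|^2+4\Delta^2/\gamma$. In particular,
$$\Gamma(\hat\theta)\le\Gamma(\theta)+1\le X+4\Delta^2/\gamma+1.\tag{6}$$

Let $v=\theta-\hat\theta$ and $\rho=\|\Phi(v)\|=d_1(\hat\theta,\theta)$. Choose $a\in\mathcal N$ within $r$ of $\Phi(v)$. By (5),
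$$\langle\mu,a\rangle\ge\|\Phi(v)_\Omega\|^2-4\rho r\ge\tfrac12\|a_\Omega\|^2-r^2-4\rho r\ge\tfrac\beta4\|a\|^2-\tfrac X2-r^2-4\rho r.$$
Using this $a$ in the definition of $\Gamma(\hat\theta)$, we obtain
$$\Gamma(\hat\theta)\ge\big(\tfrac\beta4-4\gamma\big)\|a\|^2-\tfrac32X-r^2-4\rho r-4\Delta^2/\gamma.$$
Here $\beta/4-4\gamma=\beta/8$ and $\|a\|^2\ge\rho^2/2-r^2$. Comparing with (6) gives $\rho^2\le C_\beta(X+r^2+\Delta^2)$. The lemma follows by taking expectations. □

**Proof:** (Of Theorem 1) Suppose two points of $K$ are at distance $\ell\le1$. The Gaussians centered at them are within total variation distance $1/2$, so the two-point bound gives $G(K)\ge\ell^2/8$.

If $K$ has diameter at most $1$, any fixed point of $K$ therefore has squared error at most $8G(K)$. Otherwise, by convexity, $K$ contains two points at distance $1$, and $G(K)\ge1/8$. We then apply Lemma 6, followed by Lemma 9 with $N=1$. □

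**Proof:** (Of Corollary 3) The set $K-K$ lies in $N^2$ subspaces of dimension at most $2m$. Each is $\sqrt{6m}$-thin, so the first statement follows from Lemma 9.

For the second, condition on the component of each sample. The $s\times n$ data matrix is then a matrix with at most $T$ distinct rows, plus admissible noise. Such matrices form a union of $T^s$ subspaces of dimension at most $Tn$. So the expected squared effective error, averaged over the rows, is at most $C_\beta\log T$.

By Markov's inequality, at most $\varepsilon s$ rows in expectation have an error of half the separation or more. The estimate has at most $T$ distinct rows, and we group the samples by their estimated row. By the triangle inequality for $d_1$, any two of the remaining samples in a group have the same median. □

**Proof:** (Of Corollary 4) When $\Delta=0$, the proof of Theorem 1 also allows $\eta_i=\pm\infty$, with $\psi(\pm\infty)=\pm2$. To *erase* a label is to replace it by $\pm\infty$ with a random sign.

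Erase each training label independently with probability $1/2$, and add the test point with an erased label. Permute the $n+1$ points at random, and apply Theorem 1 to the restriction of $\mathcal F$, with $\beta/2$ in place of $\beta$.

Had the test label also been erased only with probability $1/2$, the noise would be admissible and the points exchangeable. The expected loss at the test point would then be a $1/(n+1)$ fraction of the total. Conditioning on the erasure of the test label at most doubles this loss. □

### 5.2 Estimating Using SVD

Let $D=K-K$, and let $\Pi$ be the Euclidean projection onto $D$. Let $\varphi$ be the Huber loss, defined by $\varphi(0)=0$ and $\varphi'=\psi$. Algorithm HT-HUBER is shown in Figure 2. Only its last step looks at the data.

> **HT-HUBER**$(y,K,\kappa,\delta)$
>
> 1. Draw $s=\lceil Cn^2/\delta\rceil$ standard Gaussian vectors $g_l$, and form $\hat M=\frac1s\sum_l(g_l-\Pi(g_l))g_l^\top$.
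> 2. Let $V$ be the span of the left singular vectors of $\hat M$ with singular value less than $1/2$. Let the columns of $A$ be $\kappa$ times an orthonormal basis of $V$.
> 3. Let $\tau=c\beta^2/(\log(2n)\log(1/\delta))$, and set every weight $w_i$ to $1$. Write $\Lambda=\mathrm{diag}(w)$ and $H=\Lambda A(A^\top\Lambda^2A+I)^{-1}A^\top\Lambda$, with $H=0$ if $V=\{0\}$. While some $H_{ii}>\tau$, halve $w_i$.
> 4. Return a minimizer $\hat\theta$ of $\sum_iw_i\varphi(y_i-\theta'_i)$ over $\theta'\in K$.

Figure 2: Algorithm Using an SVD

The analysis has three parts. We show that $V$ is small and that $D$ has small width outside $V$. We then show that few weights are changed. Finally, we bound the width of the reweighted set.

Let $t=t(K)$, let $Q$ be the projection onto $V^\perp$, and define the seminorm $\|x\|_D=\sup_{v\in D}\langle x,v\rangle$. We use two facts about a seminorm $\|\cdot\|_*$ on $\mathbf R^n$.

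(a) *Pisier's inequality* [Pis89, Chapter 2]. If $b:\mathbf R^n\to\mathbf R^n$ is square integrable and $M=\mathbf E[b(g)g^\top]$, then $(\mathbf E\|Mg\|_*^2)^{1/2}\le C\log(2n)\,(\mathbf E\|b(g)\|_*^2)^{1/2}$.

(b) If a matrix $L$ has operator norm at most $1$, then $\mathbf E\|Lg\|_*\le\mathbf E\|g\|_*$. This follows from Jensen's inequality, since $g$ is distributed as $Lg$ plus an independent centered Gaussian.

**Lemma 10** *With probability at least $1-\delta/2$ over Step 1, $\dim V\le Ct^2$ and $\mathbf E_g\|Qg\|_D\le Ct^2\log(2n)$.*

**Proof:** Let $a=\Pi(g)$, $b=g-a$ and $X=\sup_{v\in D\cap tB}\langle g,v\rangle$. The optimality condition for the projection gives $\|b\|_D=\langle b,a\rangle\ge0$. Hence
$$\|a\|^2+\|b\|_D=\langle g,a\rangle\le\max(1,\|a\|/t)\,X.$$
It follows that $\|a\|\le\max(t,X/t)$ and $\|b\|_D\le\max(X,X^2/t^2)$. The variable $X$ is a $t$-Lipschitz function of $g$ with mean at most $t^2$, and $t\ge1$. By Gaussian concentration,
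$$\mathbf E\|a\|^2\le Ct^2,\qquad\mathbf E\|b\|_D^4\le Ct^8.$$

Let $M=\mathbf E[bg^\top]=I-\mathbf E[ag^\top]$. Bessel's inequality gives $\|I-M\|_F^2\le\mathbf E\|a\|^2\le Ct^2$. Fact (a) gives $\mathbf E\|Mg\|_D\le Ct^2\log(2n)$.

We next bound the sampling error. Since $\|b\|\le\|g\|$, we have $\mathbf E\|\hat M-M\|_F^2\le3n^2/s$. By John's theorem, there is a Euclidean seminorm with $|x|\le\|x\|_D\le\sqrt n\,|x|$. So, for a fresh Gaussian vector $g'$,
$$\mathbf E\|(\hat M-M)g'\|_D^2\le\frac ns\,\mathbf E\big[\|b\|_D^2\|g\|^2\big]\le\frac{Cn^2t^4}{s}.$$
By Markov's inequality, with probability at least $1-\delta/2$ we have both $\|I-\hat M\|_F^2\le Ct^2$ and $\mathbf E_g\|\hat Mg\|_D\le Ct^2\log(2n)$.

Every unit vector $u\in V$ has $\|(I-\hat M)^\top u\|\ge1/2$, so $\dim V\le4\|I-\hat M\|_F^2$. Moreover, $Q=\hat ML$ for a matrix $L$ of operator norm at most $2$. Fact (b) gives $\mathbf E_g\|Qg\|_D\le2\,\mathbf E_g\|\hat Mg\|_D$. □

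From now on we fix $V$ as in Lemma 10, and write $m=\dim V$.

**Lemma 11** *Step 3 halves each weight $O(\log(\kappa/\tau))$ times. When it ends, at most $4m/\tau$ weights differ from $1$.*

**Proof:** Let $A_i$ be the $i$-th row of $A$. Then $H_{ii}=w_i^2A_i(A^\top\Lambda^2A+I)^{-1}A_i^\top\le w_i^2\kappa^2$, which gives the first claim.

Halving a weight can only increase $(A^\top\Lambda^2A+I)^{-1}$ in the semidefinite order. So halving $w_i$ leaves $H_{ii}>\tau/4$ and decreases no other diagonal entry. Every coordinate whose weight has changed therefore ends with $H_{ii}>\tau/4$. The second claim follows because $\mathrm{tr}\,H\le m$. □

Let $h(x)=\min(x^2,|x|)$. This function is $2$-Lipschitz, and $h(\lambda x)\le\lambda h(x)$ for $0\le\lambda\le1$.

**Lemma 12** *For $E>0$, the set $\mathcal U=\{u\in\Lambda D:\sum_ih(u_i)\le E\}$ satisfies*
$$\omega(\mathcal U)\le E\sqrt{2\tau\log(2n)}+\sqrt{Em}+\sqrt m+Ct^2\log(2n).$$

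**Proof:** Every $v\in D$ can be written as $Az+Qv$ with $\|z\|\le1$. For $u=\Lambda v\in\mathcal U$,
$$\langle g,u\rangle=\langle Hg,u\rangle+\langle g,(I-H)\Lambda Az\rangle+\langle Q\Lambda(I-H)g,v\rangle.$$
We bound the expected supremum of each term.

The vector $u$ is the sum of a vector of $\ell_1$ norm at most $E$ and a vector of Euclidean norm at most $\sqrt E$. Since $0\preceq H\preceq I$, each coordinate of $Hg$ has variance at most $H_{ii}\le\tau$, and $\mathbf E\|Hg\|^2\le m$. The first term thus contributes at most $E\sqrt{2\tau\log(2n)}+\sqrt{Em}$.

The matrix $(I-H)\Lambda A=\Lambda A(A^\top\Lambda^2A+I)^{-1}$ has rank at most $m$ and operator norm at most $1/2$. So the second term contributes at most $\sqrt m$.

Since $\Lambda(I-H)$ has operator norm at most $1$, Fact (b) and Lemma 10 bound the third term by $Ct^2\log(2n)$. □

**Proof:** (Of Theorem 2) Let $\ell=\log(1/\delta)$ and $E=C'\beta^{-2}t^2\ell\log(2n)$, where $C'$ is a large constant. Let $\pi_i=\Pr[i\in\Omega]\ge\beta$, and define
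$$X_1=\sup_{u\in\mathcal U}|\langle\xi,u\rangle|,\qquad X_2=\sup_{u\in\mathcal U}\sum_i(\pi_i-\mathbf 1_{i\in\Omega})h(u_i).$$

By symmetrization, the contraction principle, and the comparison of Rademacher with Gaussian averages [LT91], both have mean at most $C\omega(\mathcal U)$. Both are convex functions of independent bounded variables. Their Lipschitz constants are at most $\sup_{u\in\mathcal U}\|u\|$, which is at most $C\omega(\mathcal U)$ because $\mathcal U$ is symmetric.

A convex $1$-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ [BLM13, Theorem 6.10]. So, with probability at least $1-\delta/2$,
$$X_1+X_2\le C\sqrt\ell\,\omega(\mathcal U)<\beta E.\tag{7}$$
The last inequality follows from Lemma 12 and $m\le Ct^2$, provided the constant in $\tau$ is small and $C'$ is large.

Let $v=\theta-\hat\theta$ and $u=\Lambda v$. The optimality condition for Step 4 gives $\langle\psi(\eta+v),u\rangle\le0$. By (5),
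$$\sum_{i\in\Omega}h(u_i)\le\sum_{i\in\Omega}w_ih(v_i)\le\langle\mu,u\rangle\le-\langle\xi,u\rangle.$$
The inequality between the first and last terms is preserved when $u$ is multiplied by any $\lambda\in[0,1]$. If $\sum_ih(u_i)\ge E$, we may therefore shrink $u$ until this sum equals $E$. Then $u\in\mathcal U$, and
$$\beta E\le\sum_i\pi_ih(u_i)\le X_2+\sum_{i\in\Omega}h(u_i)\le X_1+X_2,$$
which contradicts (7).

Hence $\sum_ih(w_iv_i)<E$. Each coordinate with $w_i\ne1$ adds at most $1$ to the squared effective distance. By Lemma 11,
$$d_1(\hat\theta,\theta)^2\le E+4m/\tau\le C\beta^{-2}t^2\log(2n)\log(1/\delta).$$
The operation count follows from Figure 2 and Lemma 11. □

We have treated the projections, the SVD and the final minimization as exact. The proof tolerates an error of $1/(\kappa n)$ in $\hat M$ in operator norm, and an additive error of $1$ in the last optimality condition. Accuracy $1/\mathrm{poly}(n,\kappa,1/\delta)$ is therefore enough. When $K$ is given by a separation oracle together with inner and outer balls, the ellipsoid method solves the convex problems to this accuracy in polynomial time [GLS88].
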